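# Distances between items govern when a minimal attention model acquires in-context learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) often appears after a long plateau. In the two-parameter attention model of Nguyen and Reddy, the plateau is linear in the context length $N$ and, without memorization, always ends. Their calculation treats distinct items as orthogonal. We determine how far it extends to correlated unit-norm items, for gradient flow on the exact loss of the same model, from zero initialization and at infinite task diversity. If the distances $r_1\le r_2\le\cdots$ from the target to the other items are the same in every sequence, the time to reach 95% accuracy lies between $\frac1{50}\sum_{j\ge2}r_j^{-4}$ and $C\sum_{j\ge1}r_j^{-4}$, with $C$ absolute. For independent uniform unit vectors in $\mathbb R^D$, it is at least of order $N^2$, $N^{4/3}$, $N\log N$ and $N$ for $D=3$, $4$, $5$ and $D\ge6$. These orders are attained for a fixed accuracy slightly above chance, and for 95% accuracy once $D$ exceeds an absolute constant. Finally, we construct an item distribution in which rare near-duplicates keep the model near chance forever on long contexts, although the model can solve the task.

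## 1 Introduction

A transformer can learn to label a target item by finding its copy in the context (Olsson et al., 2022; Chan et al., 2022; Reddy, 2024). Nguyen and Reddy (2025) argue that this circuit forms only if it is learned before the training set is memorized. The time $t_{\rm ICL}$ needed to learn it is therefore central to their theory. They reduce the attention head to two scalars and, by an approximate calculation, find that $t_{\rm ICL}\propto N$, that acquisition is abrupt, and that with independent labels only memorization can prevent it.

They take the item dimension $D$ to infinity, which makes distinct items orthogonal. Their Appendix A.1 anticipates that the theory fails at finite $D$ for large $N$, and leaves open where this happens.

The closest analyses of the plateau also treat all irrelevant tokens alike. Zucchet et al. (2025) estimate its length by linearization, with the attention scores as free parameters. Muşat et al. (2025) prove an emergence time of $\Theta(N^2)$ for a three-parameter, two-layer induction head with orthonormal inputs, which requires $D\ge2N$. Non-orthogonal items appear in work on other questions, including retrieval capacity (Lucibello and Mézard, 2024), the optimal attention window (Collins et al., 2024) and learning to recall (Vural et al., 2026). We know of no earlier two-sided bound on the acquisition time for arbitrary distances between items.

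**Contributions and outline.** We keep the items at unit norm, drop orthogonality, and work with the exact loss at infinite task diversity. We first prove a lower bound for every distribution of contexts. When the distances are the same in every context, we match it up to a constant factor and the contribution of the nearest item. We then show that, for independent uniform items, the linear law has critical dimension five. Last, we give an example in which the plateau never ends. All proofs are in the Appendix.

## 2 Task formulation

A context holds $N\ge3$ distinct unit vectors $x_0,\dots,x_{N-1}$ with independent uniform labels $\ell_j=\pm1$, independent of the items. The target is a copy of $x_0$. The other $n=N-1$ items are *distractors*. The model does not see the order. Its logit is that of Nguyen and Reddy's minimal model,

$$
z=w\sum_{j}\frac{e^{\beta x_j\cdot x_0}}{\sum_k e^{\beta x_k\cdot x_0}}\,\ell_j .
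$$

Each sequence is drawn afresh, so there is nothing to memorize. As in their calculation of $t_{\rm ICL}$, the logit of the multi-layer perceptron (MLP) is set to zero.

The parameters $(\beta,w)$ follow gradient flow from $(0,0)$ on $\mathcal L=\mathbb E\log(1+e^{-\ell_0z})$. A zero logit counts as half correct. Let $t_a$ be the infimum of the times at which the accuracy is at least $a$. Following their experiments, we set $t_{\rm ICL}=t_{0.95}$.

The letters $c,C$ denote positive absolute constants that may change between lines. Subscripts such as $c_a$ show other dependences.

## 3 Results

### 3.1 The loss landscape for correlated items

Write $r_j=\|x_j-x_0\|$, $\epsilon_j=r_j^2/2\in[0,2]$ and $p_j=e^{-\beta\epsilon_j}$, so that $p_0=1$. With sums over $j\ge0$, set

$$
Z=\sum p_j,\qquad Y=\sum p_j^2,\qquad X=\sum p_j\ell_j,\qquad \bar\epsilon=\frac1Z\sum\epsilon_jp_j,\qquad v=\frac w{2Z}.
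$$

Then $z=2vX$. Let $\langle\cdot\rangle$ denote the average over labels. The improvement over chance is exactly

$$
G=\log2-\mathcal L=\mathbb E\big[v-\langle\log\cosh vX\rangle\big].
$$

Define $h_j=\langle\ell_j\tanh vX\rangle$, $H=\sum p_jh_j$ and $B=v\sum\epsilon_jp_jh_j$. Since $\partial_\beta v=\bar\epsilon v$, the flow is

$$
\dot w=\mathbb E\,\frac{1-H}{2Z},\qquad
\dot\beta=\mathbb E\big[\bar\epsilon\,v(1-H)+B\big],\qquad
\dot G=\dot w^2+\dot\beta^2. \tag{1}
$$

It exists for all time because $0\le G\le\log2$.

### 3.2 Unresolved distractors limit the speed of learning

The quantity $Y$ counts the items that the head cannot yet tell from the target. No value of $w$ improves the loss by more than $3\,\mathbb E[1/Y]$, and this limits how fast $\beta$ can grow.

**Proposition 1.** *For any distribution of the items and any $\beta^*>0$, the time for $\beta$ to reach $\beta^*$ is at least*

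$$
\frac1{12}\sum_{i\ge0}\frac{\beta_i^2}{\mathbb E[1/Y(\beta_i)]},\qquad \beta_i=2^{-i}\beta^*.
$$

### 3.3 The acquisition time obeys an inverse fourth-power law

We say that the geometry is *fixed* if the sorted distances $r_1\le\dots\le r_{N-1}$ are the same in every sequence. Orthogonal items are one example. Any configuration of points, randomly rotated for each sequence, is another.

**Theorem 1.** *For every $N\ge3$, every dimension and every fixed geometry,*

$$
\frac1{50}\sum_{j=2}^{N-1}r_j^{-4}\;\le\;t_{\rm ICL}\;\le\;C\sum_{j=1}^{N-1}r_j^{-4}.
$$

For orthogonal items this proves $t_{\rm ICL}\asymp N$ without expanding the loss. In general the delays add up across distance scales. For example, two distractors at distance $N^{-1/4}$ cost as much as $N$ orthogonal ones, up to a constant. The nearest distractor is special because on its own it can never outvote the target's copy.

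### 3.4 The linear law has critical dimension five

Evenly spread points on the unit sphere of $\mathbb R^D$ have $r_j\asymp(j/N)^{1/(D-1)}$. For a fixed geometry with these distances, Theorem 1 gives $t_{\rm ICL}\asymp\mathcal T$, where

| $D$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|
| $\mathcal T$ | $N^2$ | $N^{4/3}$ | $N\log N$ | $N$ |

With independent items the geometry fluctuates, and one value of $w$ must serve all contexts. The same orders appear.

**Theorem 2.** *Let the items be independent and uniform on the unit sphere of $\mathbb R^D$, with $D\ge3$. There are absolute constants $a_0>1/2$ and $D_0$ such that the following hold.*

*(a) For every $a\in(1/2,1)$ and $N\ge N_a$, we have $t_a\ge c_a\mathcal T$. This remains true if $\beta\,x_j\cdot x_0$ is replaced by $x_j^{\top}Ax_0$ and the whole matrix $A$ is trained, starting from $w=0$ and any $A$ of operator norm at most one.*

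*(b) For $N\ge C$, we have $t_{a_0}\le C\mathcal T$. If also $D\ge D_0$, then $t_{\rm ICL}\le CN$.*

*(c) Fix $D$ and let $N\to\infty$. If $D\ge5$, the departure from chance is abrupt: $t_a/t_{a_0}\to1$ for every $a\in(1/2,a_0)$. If $D=3$ or $4$, it is gradual: $\limsup_N t_a/t_{a_0}$ tends to $0$ as $a\downarrow1/2$.*

Thus, for normalized items, the linear law requires no relation between $D$ and $N$. Above a fixed dimension it holds for arbitrarily long contexts, and in dimensions three to five it fails.

We have not optimized $a_0$ or $D_0$. For independent items with $D<D_0$, we do not prove an upper bound at 95% accuracy.

Normalization is necessary. Take Gaussian items of covariance $I/D$, with $D\to\infty$ and $\liminf(\log N)/D>1/2$. A distractor outscores the copy with probability $e^{-(1/2+o(1))D}$, so the number that do so diverges. Inequality (5) below then caps the accuracy at $1/2+o(1)$ for all parameters. This is the retrieval threshold found by Lucibello and Mézard (2024).

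### 3.5 Rare near-duplicates can block ICL permanently

No upper bound holds for all item distributions. Fix orthonormal vectors $e_0,\dots,e_k\in\mathbb R^D$ and draw the items independently as follows.

- With probability $1-1/k$ the item is *common*. It equals $(e_0+\xi)/\sqrt2$, where $\xi$ is a uniform unit vector orthogonal to $e_0,\dots,e_k$.
- Otherwise it is *rare*. It is uniform on the spherical cap of radius $1/D$ around one of $e_1,\dots,e_k$, chosen uniformly.

**Theorem 3.** *For all $k\ge C$, $D\ge D_k$ and $N\ge N_{k,D}$, the accuracy is at most $\frac12+Ck^4/\sqrt N$ at all times, although $\inf\mathcal L=0$. If only common items are drawn, then $t_{\rm ICL}\le CN$.*

The common items drive $w$ to a large value. Sharper attention then concentrates each rare target on its near-duplicates, whose labels are unrelated to its own. At large $w$ this noise costs more than the common targets gain. An arbitrarily small fraction of the items is enough to stop learning.

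## 4 Conclusion

In the minimal model, the law $t_{\rm ICL}\propto N$ is the equidistant case of an inverse fourth-power law. It survives for uniform unit-norm items in any sufficiently high dimension. It fails in low dimension, and on heterogeneous data the plateau can last forever.

Combined with Nguyen and Reddy's kinetic criterion and their memorization exponent $\nu$, Theorem 1 suggests a task diversity threshold of order $(\sum_jr_j^{-4})^{1/\nu}$. We have neither proved nor tested this prediction. The exponent four also relies on training the key–query product directly by gradient flow. Separate key and query matrices, adaptive optimizers and a trained MLP are outside our theorems.

## A Appendix

### A.1 Estimates that hold for every geometry

**Signs.** At $w=0$, equation (1) gives $\dot w>0$. At $\beta=0$ all the $h_j$ are equal, so $B=\bar\epsilon vH$ and $\dot\beta=\mathbb E[\bar\epsilon v]\ge0$. Hence $\beta\ge0$ throughout, and $w>0$ for $t>0$. In particular, $p_j\le1$ and $1\le Y\le Z\le N$.

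**The gradient.** Since $H=\langle X\tanh vX\rangle\le\min(vY,\sqrt Y)$,

$$
0\le H\le\min(1,v)\,Y\le w/2. \tag{2}
$$

For $y\ge0$ and either choice of sign,

$$
\frac{\tanh(u+y)-\tanh(u-y)}2=\frac{\sinh2y}{2\cosh(u+y)\cosh(u-y)}\ge\frac{1-e^{-4y}}4\operatorname{sech}^2(u\pm y).
$$

Take $y=vp_j$ and $u=v(X-p_j\ell_j)$. The left side averages to $h_j$, and $(1-e^{-4y})/4\ge\min(1,y)/5$. Therefore

$$
B\ge\tfrac15\,v\min(1,v)\,Y_1\,\langle\operatorname{sech}^2vX\rangle,\qquad Y_1=\sum\epsilon_jp_j^2. \tag{3}
$$

**The accuracy.** Let $X'=\sum_{j\ge1}p_j\ell_j$. By symmetry, for $w>0$,

$$
\tfrac12\Pr(|X'|<1)\le\text{accuracy}-\tfrac12\le\tfrac12\Pr(|X'|\le1). \tag{4}
$$

For $w\le0$ the accuracy is at most $1/2$. The Kolmogorov–Rogozin inequality (Rogozin, 1961), applied to random signs with arbitrary positive weights, states that

$$
\Pr(|X'|\le1\mid\text{items})\le C\Big(1+\sum_{j\ge1}\min(1,p_j^2)\Big)^{-1/2}. \tag{5}
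$$

Chebyshev's inequality and symmetry give

$$
\Pr(\ell_0X\le0\mid\text{items})\le(Y-1)/2. \tag{6}
$$

For $0<t<t_{\rm ICL}$, the event $\ell_0X\le0$ has probability above $1/20$. On this event the loss is at least $2v|X|$, while $\mathcal L\le\log2$. Markov's inequality then shows that

$$
\mathcal A=\{\ell_0X\le0,\ v|X|\le14\}\quad\text{has}\quad\Pr(\mathcal A)\ge\tfrac1{20}-\tfrac{\log2}{28}\ge\tfrac1{40}. \tag{7}
$$

### A.2 Proof of Proposition 1

Fix the items. Hölder's inequality and $\langle X^4\rangle\le3Y^2$ give $\langle|X|\rangle\ge\sqrt{Y/3}$. If $\theta=\sqrt{3/Y}<1$, Jensen's inequality gives

$$
v-\langle\log\cosh vX\rangle\le\sup_u(\theta u-\log\cosh u)=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta)\le\theta^2 .
$$

If $\theta\ge1$, the left side is at most $\log2\le\theta^2$. So $G\le3\,\mathbb E[1/Y]$ for every $w$ and all positive weights with $p_0=1$.

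Let $\tau_i$ be the first time at which $\beta=\beta_i$. By Cauchy–Schwarz and (1),

$$
(\beta_i/2)^2\le(\tau_i-\tau_{i+1})\int_{\tau_{i+1}}^{\tau_i}\dot\beta^2\,dt\le(\tau_i-\tau_{i+1})\,G(\tau_i).
$$

Insert the bound on $G$ and sum over $i$. ∎

### A.3 A monotone quantity

Upper bounds are harder because $w$ can rise and fall as different groups of distractors are resolved. For orthogonal items, Nguyen and Reddy use the approximate conservation of $\beta-w^2/2$. The next lemma replaces this with an exact monotonicity statement.

**Lemma 1.** *Let $\gamma>0$ be continuous and nonincreasing. Suppose that on $(0,T)$*

$$
\dot\beta-\gamma(\beta)\,w\dot w\ge\gamma(\beta)F(t),\qquad F\ge0.
$$

*Then the equation*

$$
\int_0^{b(t)}\frac{du}{\gamma(u)}=\int_0^{\beta(t)}\frac{du}{\gamma(u)}-\frac{w(t)^2}2
$$

*defines a function $b(t)\in[0,\beta(t)]$ with $\dot b\ge\gamma(b)F$.*

*Proof.* The right side starts at zero, has derivative at least $F$, and is at most its first term. Differentiating the equation gives the bound on $\dot b$. ∎

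### A.4 Proof of Theorem 1

**Lower bound.** Suppose $p_2>1/2$, so that $p_1+p_2>1$. With probability at least $1/8$, we have $\ell_1=\ell_2=-\ell_0$ and the remaining distractors do not favor $\ell_0$. The prediction is then wrong. So 95% accuracy requires $\beta\ge\beta^*=(\log2)/\epsilon_2$.

For each $j\ge2$, some $i$ has $\beta_i\epsilon_j\in(\frac12\log2,\log2]$. For this $i$, we have $\beta_i^2e^{-2\beta_i\epsilon_j}\ge0.06\,\epsilon_j^{-2}=0.24\,r_j^{-4}$. Proposition 1 now gives

$$
t_{\rm ICL}\ge\frac1{12}\sum_{i,j}\beta_i^2e^{-2\beta_i\epsilon_j}\ge\frac1{50}\sum_{j\ge2}r_j^{-4}.
$$

**Upper bound.** Let $E=\sum_{j\ge1}\epsilon_j^{-2}$, so that $N\le CE$. For $0<t<t_{\rm ICL}$, inequalities (6) and (7) give $Z\ge Y\ge1.1$ and $\langle\operatorname{sech}^2vX\rangle\ge c$. We split these times into three sets and show that each has measure at most $CE$.

*Set 1: $vY\ge1/2$.* Define the decreasing function $\psi(\beta)=\sum_{j\ge1}\epsilon_j^{-1}e^{-2\beta\epsilon_j}$. Cauchy–Schwarz gives $(Y-1)^2\le Y_1\psi(\beta)$. On this set, (3) therefore gives

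$$
B\ge cY_1/Y^2\ge c/\psi(\beta).
$$

Because the geometry is fixed, (1) gives $\dot\beta-\bar\epsilon w\dot w=B\ge0$ at all times. The function $\bar\epsilon(\beta)$ is nonincreasing, since its derivative is minus a variance. Lemma 1 with $\gamma=\bar\epsilon$ yields $b\le\beta$ and

$$
\dot b\ge B\,\bar\epsilon(b)/\bar\epsilon(\beta)\ge B.
$$

So $\psi(b)\dot b$ is at least $c$ on Set 1 and nonnegative elsewhere. The measure of Set 1 is at most $C\int_0^\infty\psi\le CE$.

At the remaining times $vY<1/2$. Then (1), (2) and $\log\cosh u\le u^2/2$ give

$$
\dot w\ge\frac1{4Z},\qquad\dot\beta\ge\frac{\bar\epsilon v}2,\qquad\frac{3v}4\le G\le v.
$$

*Set 2: $vY<1/2$ and $w\le1$.* Here $1/Z\ge\max(1/N,G)$, so $\dot G\ge\max(1/N,G)^2/16$. As $G$ never decreases, the measure of this set is at most

$$
16\int_0^\infty\frac{dG}{\max(1/N,G)^2}=32N.
$$

*Set 3: $vY<1/2$ and $w>1$.* Fix an integer $k\ge1$ and consider the times in this set with $1/(k+1)<G\le1/k$. At these times $Z>1/(2v)\ge3k/8$. Put $i=\max(1,\lfloor k/6\rfloor)$.

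If $k\ge6$, then $N\ge Z\ge2i$. The items $0,\dots,i-1$ receive at most half of the attention, so $\bar\epsilon\ge\epsilon_i/2$. If $k<6$, then $\bar\epsilon\ge\epsilon_1(Z-1)/Z\ge\epsilon_i/11$.

In both cases $\dot G\ge\dot\beta^2\ge c\epsilon_i^2/k^2$. The range of $G$ has length at most $1/k^2$, so these times have measure at most $C\epsilon_i^{-2}$. Each $i$ arises from at most 11 values of $k$, and the total is at most $CE$. ∎

### A.5 Proof of Theorem 2

Put $m=(D-1)/2\ge1$. For $j\ge1$, the unsorted $\epsilon_j$ are independent, with mean one and density proportional to $(\epsilon(2-\epsilon))^{m-1}$. Let $\zeta(\beta)=\mathbb Ee^{-\beta\epsilon}$. Jensen's inequality and direct integration give

$$
\zeta(\beta)\ge e^{-\beta},\qquad\zeta(\beta)\asymp_D(1+\beta)^{-m},\qquad\mathbb E\epsilon^{-2}=\frac{D-2}{D-5}\le4\ \text{ for }D\ge6. \tag{8}
$$

Let $P_\beta$ be the law of $\epsilon$ reweighted by $e^{-\beta\epsilon}$. Its mean $\mu(\beta)=-\zeta'/\zeta$ is nonincreasing. Under $P_\beta$, the variable $y=\beta\epsilon$ has density proportional to $y^{m-1}e^{-y}(1-y/2\beta)^{m-1}$ on $(0,2\beta)$. These laws increase with $\beta$ in likelihood ratio order and tend to a Gamma law of mean $m$. Hence $\beta\mu(\beta)$ is nondecreasing and at most $m$. Since $\mu(1)\ge e^{-2}$,

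$$
\mu(2\beta)\ge\frac{\mu(\beta)}2,\qquad\frac c{1+\beta}\le\mu(\beta)\le\frac m\beta. \tag{9}
$$

The density of $P_\beta$ is log-concave. Every nonnegative variable with a log-concave density and mean $\mu$ satisfies the following (Barlow and Proschan, 1965, Chapter 2):

$$
\operatorname{Var}(\epsilon)\le\mu^2,\qquad\Pr(\epsilon<\theta\mu)\le1-e^{-\theta}\le\theta\quad(0<\theta<1). \tag{10}
$$

**Part (a).** The variable $Y-p_j^2$ is independent of $p_j$ and lies in $[Y-1,Y]$. Therefore

$$
n\zeta(2\beta)\,\mathbb E\frac1Y\le\sum_{j\ge1}\mathbb E\frac{p_j^2}{Y-p_j^2}\le1.
$$

By (4) and (5), accuracy $a$ requires $n\zeta(2\beta)\le C_a$. Define $\beta^*$ by equality here. By (8), $\beta^*\to\infty$ with $N$, uniformly in $D$, and $\beta^*\asymp_{a,D}N^{1/m}$. Proposition 1 gives

$$
t_a\ge\frac n{12}\sum_{i:\,\beta_i\ge2}\beta_i^2\zeta(2\beta_i).
$$

For $D=3,4$, the term $i=0$ is at least $c_aN^{2/m}$. For $D=5$, there are at least $c\log N$ terms, each at least $cN$. For every $D$, the term with $\beta_i\in(2,4]$ is at least $cN$.

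For a matrix $A$, put $\beta=\|A\|_{\rm op}$ and let $u$ be the direction of $Ax_0$, chosen arbitrarily if $Ax_0=0$. Then

$$
p_j=e^{(x_j-x_0)^\top Ax_0}\ge e^{-\beta(1-x_j\cdot u)}.
$$

The variables $1-x_j\cdot u$ have the same joint law as the $\epsilon_j$. So the upper bounds on $G$ and on the accuracy still hold. Since $|\dot\beta|\le\|\dot A\|_F$, the argument of A.2 applies to every $\beta_i\ge2$.

**Part (b).** Let $\Lambda\ge1$ be large and $n\ge4\Lambda$. Define $\beta_\Lambda$ by $n\zeta(\beta_\Lambda)=\Lambda$. Let $T$ be the smaller of $t_{\rm ICL}$ and the first time at which $\beta=\beta_\Lambda$. For $0<t<T$, write

$$
\lambda=n\zeta(\beta)\ge\Lambda,\qquad\bar Y=\mathbb EY,\qquad\bar v=\frac w{2\lambda},\qquad M=\bar v\min(1,\bar v)\bar Y.
$$

*Step 1: a lower bound on $\mathbb EB$.* Put $\eta=10^{-5}$ and $\theta=\eta/400$. Each of the following events has probability at most $1/200$.

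- $Z>400\lambda$. This follows from Markov's inequality, since $\mathbb EZ\le2\lambda$.
- $\ell_0X\le0$ and $Y-1<\eta\bar Y$. If $\bar Y\le801$, use (6). Otherwise use Chebyshev's inequality with $\operatorname{Var}Y\le\bar Y-1$.
- $\sum_{j\ge1}p_j^2\mathbf 1\{\epsilon_j<\theta\mu(2\beta)\}>\eta\bar Y/2$. By (10) applied to $P_{2\beta}$, the sum has mean at most $\theta\bar Y$.

By (7), the part of $\mathcal A$ outside these events has probability at least $1/100$. On it, $v\ge\bar v/400$ and $Y_1\ge\theta\mu(2\beta)\eta\bar Y/2$. Inequalities (3) and (9) give $\mathbb EB\ge c_1\mu M$, where $\mu=\mu(\beta)$ and $c_1$ is absolute.

*Step 2: fluctuations of the geometry.* Let $U=\max(1,\lambda/Z)$ and $\Delta=|\bar\epsilon/\mu-1|$. We have $Z\ge1$ and, by the Chernoff bound, $\Pr(Z<\lambda/2)\le e^{-\lambda/8}$. So $\mathbb EU^{12}\le C$. Also $\mathbb EY^4\le C\bar Y^4$, because $Y$ is a sum of independent variables in $[0,1]$ and $\bar Y\ge1$. Next,

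$$
\mu Z\Delta=\Big|\sum_{j\ge1}p_j(\epsilon_j-\mu)-\mu\Big|.
$$

The summands are centered, and by (10) their total variance is at most $\lambda\mu^2$. Hence $\mathbb E(Z\Delta)^2\le2\lambda$.

We have $v\le U\bar v$ and $\Delta\le UZ\Delta/\lambda$, and (2) gives $vH\le U^2MY/\bar Y$. Hölder's inequality now yields

$$
\mathbb E[vH]\le CM,\qquad\mathbb E[\Delta\,v(1+H)]\le C\Lambda^{-1/2}(\bar v+M).
$$

Jensen's inequality gives $\mathbb Ev\ge\bar v/2$.

*Step 3: a monotone quantity.* By (1), for $\delta\in(0,1/2]$,

$$
\begin{aligned}
\dot\beta-(1-\delta)\mu w\dot w
&=\mathbb E[(\bar\epsilon-\mu)v(1-H)]+\delta\mu\,\mathbb E[v(1-H)]+\mathbb EB\\
&\ge\mu\bar v\big(\delta/2-C\Lambda^{-1/2}\big)+\mu M\big(c_1-C\delta-C\Lambda^{-1/2}\big).
\end{aligned}
$$

Choose a small absolute $\delta_0$ and then a large absolute $\Lambda_0$. For all $\Lambda\ge\Lambda_0$,

$$
\dot\beta-(1-\delta)\mu w\dot w\ge\delta\mu\bar v/4\qquad\text{for }\delta\in\{\delta_0,\delta_0/2\}. \tag{11}
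$$

Apply Lemma 1 with $\gamma=(1-\delta_0)\mu$. Since $\zeta(\beta)\le\zeta(b)$, inequality (9) gives

$$
\dot b\ge\frac{c\,w}{N(1+b)\zeta(b)}.
$$

While $w\le1$, equations (1) and (2) give $\dot w\ge\frac14\mathbb E[1/Z]\ge1/(4N)$. Since $\epsilon_j\le2$, they also give $\dot\beta\le2\mathbb Ev\le4\dot w$. So $w$ reaches $1$ by time $4N$, with $\beta\le4$ until then, and it never falls below $1$ again. For $t\le T$ we obtain

$$
T-t\le4N\,\mathbf 1\{\beta(t)\le4\}+CN\int_{b(t)}^{\beta_\Lambda}(1+u)\zeta(u)\,du, \tag{12}
$$

with $C$ independent of $\Lambda$. Taking $t=0$ and using (8) gives $T\le C\mathcal T$. For $D\ge6$, the integral is at most $\mathbb E[\epsilon^{-1}+\epsilon^{-2}]\le6$, uniformly in $D$.

*Step 4: the accuracy at $\beta_\Lambda$.* Here $\mathbb EX'^2=n\zeta(2\beta_\Lambda)\le\Lambda$. Split $X'$ into two independent, identically distributed symmetric halves and at most one leftover term.

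By Chebyshev's inequality and pigeonholing, some interval $I$ of length $1/2$ contains the first half with probability at least $c\Lambda^{-1/2}$. The second half lies in $-I$ with the same probability. The leftover has size below $1/2$ with probability at least $1-2\Lambda/n\ge1/2$. By (4), the accuracy is at least $a(\Lambda)=1/2+c/\Lambda$, which we may take to be below $0.95$. Hence $t_{a(\Lambda)}\le T$, and we set $a_0=a(\Lambda_0)$.

Now take $\Lambda=\Lambda_0$ and $L=4\log(10\Lambda_0)$. As $D\to\infty$, we have $\mu(L)\to1$. Choose $D_0\ge6$ so that $\mu(L)\ge1/2$ for all $D\ge D_0$. For $N\ge C$, (8) gives $\beta_\Lambda\ge L$, and so

$$
\log\frac{\zeta(\beta_\Lambda)}{\zeta(2\beta_\Lambda)}=\int_{\beta_\Lambda}^{2\beta_\Lambda}\mu\ge\frac{\beta_\Lambda\mu(\beta_\Lambda)}2\ge\frac{L\mu(L)}2\ge\frac L4.
$$

Thus $\bar Y-1\le1/10$ at $\beta_\Lambda$. By (6), the accuracy there is at least 95%, so $t_{\rm ICL}\le T\le CN$.

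**Part (c).** For $D=3,4$, inequality (12) gives $t_{a(\Lambda)}\le CN+C\Lambda^{1-2/m}N^{2/m}$. Compare this with the lower bound on $t_{a_0}$ from (a), and let $\Lambda\to\infty$ after $N\to\infty$.

For $D\ge5$, take $\Lambda=\Lambda_0$ and let $\Theta(\beta)=\int_0^\beta du/\mu(u)$. Inequality (11) with $\delta=\delta_0/2$ gives $(1-\delta_0/2)w^2/2\le\Theta(\beta)$. Hence

$$
\Theta(b)=\Theta(\beta)-(1-\delta_0)w^2/2\ge\delta_0\Theta(\beta)/2.
$$

By (9), $\beta^2/(2m)\le\Theta(\beta)\le C(1+\beta)^2$, so $1+b\ge c_D\beta$. The proof of (a) showed that $\beta(t_a)\ge c_{a,D}N^{1/m}$. Applying (12) at $t=t_a$ gives

$$
t_{a_0}-t_a\le C_{a,D}N^{2/m}=o(\mathcal T).
$$

Together with (a), this proves the claim. ∎

### A.6 Proof of Theorem 3

The items are almost surely distinct. Sending $\beta\to\infty$ and then $w\to\infty$ shows that $\inf\mathcal L=0$.

With common items alone, $2\epsilon_j$ has the law that $\epsilon_j$ has in A.5, in dimension $D-k-1$. This rescaling preserves log-concavity and the monotonicity of $\beta\mu(\beta)$, and otherwise changes only absolute constants in the proof of Theorem 2(b). So $t_{\rm ICL}\le CN$. It remains to show that the full distribution traps the flow.

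**Reduction to a limiting landscape.** For an item $x$ and an independent item $x'$, put $\zeta_x(\beta)=\mathbb E_{x'}e^{-\beta(1-x\cdot x')}$. Define

$$
S=\mathbb E_x\frac1{\zeta_x(\beta)},\qquad Q=\mathbb E_x\frac{\zeta_x(2\beta)}{\zeta_x(\beta)^2},\qquad g(\beta,w)=\frac{wS}2-\frac{w^2Q}8.
$$

On compact parameter sets, $v=O(1/N)$ and $h_j=vp_j(1+O(1/N))$. By (1) and the law of large numbers, $NG\to g$ in $C^1$ on compact sets.

As $D\to\infty$, inner products converge in probability: to $1/2$ between common items, to $1$ within a cap, and to $0$ otherwise. So $g$ converges in $C^1$ on compact sets to the function defined by

$$
\zeta_{\rm common}=(1-k^{-1})s^{-1}+k^{-1}s^{-2},\qquad\zeta_{\rm rare}=k^{-2}+(1-k^{-2})s^{-2},\qquad s=e^{\beta/2}.
$$

From now on $g$ denotes this limit. We show that its gradient ascent flow from the origin, while still in $s<k$, reaches a value strictly above $\max_wg(2\log k,w)$.

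**The barrier.** For $1\le s\le k$, with absolute implied constants,

$$
S\asymp\partial_\beta S\asymp s,\qquad Q\asymp1+s^4/k^3,\qquad|\partial_\beta Q|\le2Q.
$$

At $s=k$ it follows that $\max_wg=S^2/(2Q)\le C_1k$. These estimates also give an absolute $\eta\in(0,1)$ such that, on the region

$$
\mathcal R=\{1\le s\le k,\ \ 0\le w(1+s^4/k^3)\le\eta s\},
$$

we have $\dot w\asymp s$, $\dot\beta\asymp ws$ and $g\asymp ws$.

**The flow rises above the barrier.** As $k\to\infty$, the flow converges on compact sets to

$$
\dot w=s/2-w/4,\qquad\dot\beta=ws/4.
$$

For this system $w\dot w\le2\dot\beta$, so $w^2\le4\beta$. It follows that $w\le1.3s$ and $\dot w\ge s/8$, and hence $w^2\ge\beta$. Both $w$ and $\beta$ therefore grow without bound.

Fix a large absolute constant $W$. For all large $k$, the flow of $g$ thus reaches a point of $\mathcal R$ with $W^2\le w^2\le5\beta$, without having left $s<k$. While it remains in $\mathcal R$, both variables increase and $w\dot w\le C\dot\beta$. So $W^2\le w^2\le C\beta$, which forces $w\le\eta s/2$ when $W$ is large. Also $ws^3\le\eta k^3$, so $s<k$.

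Since $\dot w\ge c$, the flow leaves $\mathcal R$ in finite time. It must do so where $w(1+s^4/k^3)=\eta s$. At that point $ws^3\ge\eta k^3/2$, so for $W$ large enough

$$
g\ge c\,ws\ge c\,W^{2/3}k>2C_1k.
$$

**Return to finite $D$ and $N$.** Fix such a $k$ and rescale time by $N$. By the $C^1$ convergence, for large $D$ and then large $N$, the true flow reaches $NG>\frac32C_1k$ while $\beta$ is still below $2\log k$.

The function $w\mapsto NG(2\log k,w)$ is concave and converges to a strictly concave parabola. Its supremum over all $w$ therefore converges too, and is eventually below $\frac32C_1k$. Because $G$ never decreases, $\beta$ never reaches $2\log k$.

Every $p_j$ thus stays at least $k^{-4}$. Inequalities (4) and (5) bound the accuracy by $\frac12+Ck^4/\sqrt N$ at all times. ∎
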